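# Online Bayesian Persuasion from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *online Bayesian persuasion* with a sender who knows neither the prior nor the receiver's utilities and who, after each round, sees only one noisy payoff. The state, the signal, and the receiver's action all remain hidden. Suppose that the sender ranks the $n$ actions in the same way in all $d$ states, with gaps of at least $\kappa$. We design an algorithm with regret $\widetilde{\mathcal O}(\mathrm{poly}(n,d)\,\kappa^{-1}\sqrt{(K+B)T})$, where $B$ is the bit-complexity of the instance and $K=\binom{n+\lfloor d/2\rfloor}{n}$. The algorithm finds out whether two signals induce the same action by *merging* them, and it runs these tests inside signaling schemes that are already nearly optimal. We prove lower bounds of order $\sqrt{KT}/\mathrm{poly}(n,d)$ and $\sqrt{BT}/\kappa$, which hold even when the prior is known. We also show that the ranking condition is close to necessary: if at some belief the sender is indifferent between two actions and prefers a third, then regret is linear already for $B=\mathcal O(\log T)$. Finally, we derive corresponding bounds on the *sample complexity* of the problem.

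## 1 Introduction

In *Bayesian persuasion* (Kamenica and Gentzkow, 2011), a *sender* commits to a *signaling scheme*, which turns a random *state of nature* into a signal. A *receiver* sees the signal, updates their belief, and takes an action that matters to both. Computing a good scheme requires the prior and the receiver's utilities, and a growing literature asks how these can be replaced by repeated interaction.

Bacchiocchi et al. (2024a) show that a sender who knows neither can still attain $\widetilde{\mathcal O}(\sqrt T)$ regret over $T$ rounds. Their sender knows little but observes a great deal, and each observation has its own job. The realized *states* identify the signals that are frequent enough to be tested. The realized *signals* indicate when a test has taken place. The receiver's *actions* give the outcomes of the tests.

A sender may have none of these observations. Consider a firm that designs a free trial. It does not see how well the product suits a customer, what the customer learns from the trial, or how intensively the customer decides to use the product. It sees a noisy consequence, such as a renewal. This suggests the following question.

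> *Can a sender without a clue learn to persuade from payoffs alone?*

Generic bandit methods do not give a useful answer. The sender's utility is discontinuous, and an optimal scheme may have to induce one exact belief. Enumerating the beliefs allowed by the precision of the instance gives regret exponential in the number of bits $B$, even with a constant number of states and actions.

### 1.1 Original contributions

The answer depends on the sender's preferences. We call a sender *$\kappa$-ranked* if they order the actions in the same way in every state, with gaps of at least $\kappa$. This includes every state-independent utility with distinct values.

For ranked senders, we obtain regret

$$\widetilde{\mathcal O}\Big(n^{5/2}d^3\,\kappa^{-1}\sqrt{(K+dB)\,T}\Big),\qquad K:=\binom{n+\lfloor d/2\rfloor}{n},$$

from as little as one bit of feedback per round (Theorem 1). The sender need not even know their own utility. For comparison, the bound of Bacchiocchi et al. (2024a), for arbitrary senders who observe states, signals, and actions, is $\widetilde{\mathcal O}\big(n^{3/2}d^3\binom{d+n}{d}\sqrt{BT}\big)$.

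We then show that both $\sqrt K$ and $\sqrt B/\kappa$ must multiply $\sqrt T$ (Theorems 2 and 3). Next, we prove that a single indifference between two actions that are not the sender's favorites rules out no-regret learning with polynomial dependence on $B$ (Theorem 4). Finally, we determine the sample complexity up to polynomial factors in $n$, $d$, and $1/\kappa$ and logarithmic terms (Theorems 5 and 6).

All our guarantees concern regret and rounds of interaction. We make no claim of computational efficiency.

### 1.2 Related works

The closest work is that of Bacchiocchi et al. (2024a), from which we take the model, the representation of schemes by *slices*, and the idea of hiding a valuable action at a single belief. Other works assume a known set of receiver types (Castiglioni et al., 2020; Bernasconi et al., 2023) or known receiver's utilities (Zu et al., 2021; Li and Lin, 2025; Vurankaya and Topcu, 2026). Li and Lin allow the state to be hidden, but they use the realized signals and actions. We are not aware of earlier guarantees for persuading an unknown receiver whose actions are unobserved.

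A second line of research studies bandits with discontinuous rewards. Cesa-Bianchi et al. (2019) and Bacchiocchi et al. (2025) obtain $\sqrt T$-type regret on an interval when all jumps have the same direction. The latter point out that, without such monotonicity, a thin piece can prevent learning. Our problem is multidimensional and does have thin pieces, which must be located through the jumps around them. Zhuo et al. (2026) ask a question similar in spirit to ours for Markov decision processes.

Our procedure for recovering best-response regions adapts those developed for Stackelberg games (Letchford et al., 2009; Peng et al., 2019; Bacchiocchi et al., 2024b). We also borrow two devices from reinforcement learning: count-based bonuses with doubling epochs (Jaksch et al., 2010), and exploration from a mixture of past policies (Agarwal et al., 2020).

## 2 Preliminaries

### 2.1 Bayesian persuasion

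There are $d\ge2$ states $\Theta=[d]$, a set $\mathcal A$ of $n\ge2$ actions, and a prior $\mu$ with full support. The receiver's and sender's utilities are $u_\theta(a),u^{\rm s}_\theta(a)\in[0,1]$. We write $e_\theta$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

The *slice* of a signal is the vector $x\in[0,1]^d$ listing its probability in each state. Thus, a signaling scheme $\phi$ is a finite list of nonnegative vectors that sum to $\mathbf 1$. For $x\in\mathbb R^d_{\ge0}$, let

$$p(x):=\mu\cdot x,\qquad w_a:=(\mu_\theta u_\theta(a))_{\theta\in\Theta},\qquad U_a(x):=\sum_{\theta}\mu_\theta x_\theta u^{\rm s}_\theta(a).$$

A signal with slice $x$ is sent with probability $p(x)$. The *best responses* at $x$ are the maximizers of $w_a\cdot x$. The receiver plays a best response $a(x)$ that maximizes $U_a(x)$.

We set $U(x):=U_{a(x)}(x)$, so that $U(\lambda x)=\lambda U(x)$ for $\lambda\ge0$. The sender's utility is $u^{\rm s}(\phi):=\sum_{x\in\phi}U(x)$, and $\mathrm{OPT}$ is its maximum. We let $\mathrm{gap}(\phi):=\mathrm{OPT}-u^{\rm s}(\phi)$, and call $\phi$ *$\gamma$-optimal* if $\mathrm{gap}(\phi)\le\gamma$.

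Following Bacchiocchi et al. (2024a), we assume that the vectors $w_a$ are distinct and have bounded bit-complexity: each entry is a fraction whose numerator and denominator have at most $B$ bits.

**Definition 1 (Ranked sender).** The sender is *$\kappa$-ranked*, for $\kappa\in(0,1]$, if of any two distinct actions one gives the sender at least $\kappa$ more than the other in every state.

For a ranked sender, $a(x)$ is the highest-ranked best response at $x\ne0$, and

$$|U_a(x)-U_{a'}(x)|\ge\kappa\,p(x)\qquad\text{for all }a\ne a'.\tag{1}$$

### 2.2 Learning from payoffs

At each round $t\in[T]$, with $T\ge 2$, the sender commits to a scheme $\phi_t$. The only feedback is a number $y_t\in[0,1]$ whose mean, given the past and $\phi_t$, is $u^{\rm s}(\phi_t)$. The main example is *Bernoulli feedback*, in which $y_t\in\{0,1\}$ equals one with probability $u^{\rm s}_\theta(a)$ for the hidden state $\theta$ and action $a$. The regret is

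$$R_T:=\mathbb E\Big[\sum_{t=1}^T\mathrm{gap}(\phi_t)\Big].$$

In Sections 3 and 4, the sender is $\kappa$-ranked and knows only $d$, $n$, $B$, $\kappa$, and $T$.

## 3 Warm-up: Comparing two signals by merging them

Payoffs evaluate whole schemes. To isolate the contribution of one slice, we measure it against full revelation.

**Definition 2 (Plan and reserve).** A *plan* $\pi$ is a finite list of slices whose *reserve* $r(\pi):=\mathbf 1-\sum_{x\in\pi}x$ is nonnegative. To play $\pi$ is to commit to its slices together with the revealing slices $r_\theta(\pi)e_\theta$, for $\theta\in\Theta$.

The empty plan $\varnothing$ is full revelation. Define the *gain* of a slice by $G(x):=U(x)-\sum_\theta x_\theta U(e_\theta)$. Then

$$u^{\rm s}(\pi)=u^{\rm s}(\varnothing)+\sum_{x\in\pi}G(x),\qquad |G(x)|\le p(x).\tag{2}$$

We use two operations on plans.

- If $x\le r(\pi)$, we can append $x$ to $\pi$. The resulting plan $\pi\oplus x$ has utility $u^{\rm s}(\pi)+G(x)$.
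- The *average* of $\tau$ plans lists all their slices, each divided by $\tau$. Its utility and reserve are the averages of theirs.

The gain $G(x)$ does not identify $a(x)$, since the prior and the sender's utility are unknown. We look instead at the effect of merging two signals:

$$\Gamma(x,x'):=U(x+x')-U(x)-U(x')=G(x+x')-G(x)-G(x').$$

Merging changes nothing when the signals induce the same action. The converse can fail, because the merged signal may induce a third action of intermediate value. However, it cannot fail for $n$ different proportions.

**Lemma 1.** *Let $x,x'$ be nonzero slices. If $a(x)=a(x')$, then $\Gamma(x,\lambda x')=0$ for all $\lambda>0$. Otherwise,*

$$\max_{j\in[n]}\Big|\Gamma\Big(x,\frac jn x'\Big)\Big|\ \ge\ \frac{\kappa}{2n}\min\{p(x),p(x')\}.$$

Merging never reveals which action is played. The next lemma shows that this is not needed.

**Lemma 2.** *Let $\mathcal X$ be the convex hull of $d$ linearly independent nonnegative vectors. There is a deterministic procedure* `Find-Vertices` *that asks at most*

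$$Q:=n^2(2K+4dB)$$

*questions of the form "is $a(x)=a(x')$?", with $x,x'\in\mathcal X$, and returns a set $\mathcal V\subseteq\mathcal X$ of at most $2nK$ points. These two bounds hold for arbitrary answers. If all the answers are correct, then every $x\in\mathcal X$ is a convex combination $\sum_{v\in\mathcal V}\alpha_vv$ with $G(x)\le\sum_v\alpha_vG(v)$.*

## 4 Learning to persuade from payoffs alone

Turning Lemmas 1 and 2 into $\sqrt T$ regret poses three challenges.

The **first** is that a comparison is reliable only for slices of sufficiently large probability, and the sender cannot tell which slices these are. We address this by searching over a small family of simplices. Some searches may return meaningless points, but every slice of sufficiently large probability is covered by a search that succeeds.

The **second** is the cost of a test. Detecting an effect of size $\epsilon$ takes about $1/\epsilon^2$ rounds. If each of them has constant regret, then exploring and committing yields $T^{2/3}$. We therefore run the tests inside the reserve of a plan whose regret is already small.

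The **third** is that good plans may have almost no reserve. Even a very rare state may be fully used, since it can be what persuades the receiver in the common states. We therefore pay a bonus for reserve during exploitation. The bonus is an upper bound on what undiscovered slices could gain from that reserve. Its sum over time is small, and the reserve that it attracts becomes available to later tests.

Algorithm 1 uses the parameters

$$I:=\lceil\log_2T\rceil,\quad L:=\ln(2T),\quad M:=1+3ndI^3Q,\quad E:=dI+1,\quad N:=EM.$$

All procedures halt when round $T$ ends.

> **Algorithm 1** `Persuade-from-Payoffs`
>
> 1. Play $\varnothing$ for $N$ rounds. These rounds and those of Line 6 are the *exploitation rounds*.
> 2. Repeat the following *epoch*:
> 3. &emsp;Let $\tau$ be the number of exploitation rounds so far, and $\bar\pi$ the average of their plans.
> 4. &emsp;Let $\rho:=\tau\,r(\bar\pi)$ be their total reserve, and $k:=\lceil\tau/N\rceil$.
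> 5. &emsp;$(\mathcal V,b)\gets$ `Explore`$(\bar\pi,k)$.
> 6. &emsp;Run `Exploit`$(\mathcal V,b)$ until, for some $\theta$, the total reserve of all exploitation rounds reaches $2\rho_\theta$ in coordinate $\theta$.

**Theorem 1.** *For every $\kappa$-ranked sender, Algorithm 1 attains*

$$R_T=\mathcal O\Big(n^{5/2}d^3\,\kappa^{-1}\sqrt{(K+dB)\,T}\,\log^{7/2}T\Big).$$

We now describe the two phases of an epoch.

### 4.1 Phase 1: `Explore`

The procedure receives a plan $\pi$ whose reserve $q$ has positive entries, and a positive integer $k\le2^I$. It uses

$$\eta:=\sqrt{L/k},\qquad h:=\frac{100\,n\,\eta}{\kappa},\qquad \|x\|_q:=\sum_\theta\frac{x_\theta}{q_\theta}.$$

> **Algorithm 2** `Explore`$(\pi,k)$
>
> 1. Play $\pi$ for $k$ rounds, and let $\widehat u$ be the average feedback.
> 2. For every $\theta\in\Theta$ and $i\in[I]$, run `Find-Vertices` on
> $$\mathcal X_{\theta,i}:=\{x\ge0:\ \|x\|_q=1,\ x_\theta\ge2^{-i}q_\theta\},$$
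> answering its questions with `Compare`.
> 3. Return the union $\mathcal V$ of the outputs, and the bonus $b(\pi'):=dh\,\|r(\pi')\|_q$.
>
> `Measure`$(x)$. Play $\pi\oplus x$ for $k$ rounds. *Abort* as soon as the sum of $\widehat u-y_t$ over these rounds exceeds $2kh$. If this never happens, return the average $\widehat G(x)$ of $y_t-\widehat u$.
>
> `Compare`$(x,x')$. For all $i,i'\in[I]$ and $j\in[n]$, set $z:=2^{-i}x$ and $z':=\frac jn2^{-i'}x'$, and measure $z$, $z'$, and $z+z'$. Answer "no" if, for some $(i,i',j)$, none of the three calls aborts and $|\widehat G(z+z')-\widehat G(z)-\widehat G(z')|>6\eta$. Otherwise answer "yes".

Every point of $\mathcal X_{\theta,i}$ is at most $q$ coordinatewise. Hence $z+z'\le q$, and all the plans above are valid. Trying every scale makes up for the unknown prior, and aborting limits the cost of scales that are too large.

A *block* consists of the rounds of Line 1 or of one call to `Measure`. Algorithm 2 uses at most $1+dI\cdot Q\cdot3nI^2=M$ blocks, and $|\mathcal V|\le2ndIK\le M-1$.

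**Definition 3 (Clean event).** $\mathcal E$ is the event that, in every prefix of every block, the sum of $y_t-u^{\rm s}(\phi_t)$ has absolute value at most $k\eta$.

**Lemma 3.** *Under $\mathcal E$, every block has total regret at most $k(\mathrm{gap}(\pi)+3h)$. Moreover,* `Compare`$(x,x')$ *answers correctly whenever $p(x),p(x')>h/2$.*

A *plan on $\mathcal V$* is a plan of the form $(\alpha_vv)_{v\in\mathcal V}$ with $\alpha\ge0$. The next lemma says that the bonus covers everything that the exploration has missed.

**Lemma 4.** *Under $\mathcal E$, the output of Algorithm 2 satisfies*

$$\mathrm{OPT}\le\max\{u^{\rm s}(\pi')+b(\pi'):\ \pi'\text{ is a plan on }\mathcal V\}.$$

It is essential that the bonus applies only to the reserve. The slices that are learned are learned exactly, so they need no allowance for error.

### 4.2 Phase 2: `Exploit`

By (2), the function $u^{\rm s}+b$ is affine in $\alpha$, even if some points of $\mathcal V$ come from failed searches. Maximizing it is therefore a linear bandit problem. We use the following known guarantee for exponential weights (Bubeck et al., 2012).

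**Lemma 5.** *Consider $J$ arms with known features in $\mathbb R^D$ and rewards in $[0,1]$, whose conditional means are a fixed linear function of the features. There is an algorithm for which the expected sum of the gaps of the chosen arms, up to any stopping time bounded by $T$, is at most $3\sqrt{DT\ln J}$.*

The arms of `Exploit`$(\mathcal V,b)$ are the vertices of the polytope $\{\alpha\ge0:\sum_v\alpha_vv\le\mathbf 1\}$, with features $(\alpha,1)$. Thus $D=|\mathcal V|+1$ and $J\le\binom{|\mathcal V|+d}{d}\le D^d$.

Let $b_{\max}$ be the largest bonus of an arm. Arms with bonus below $b_{\max}-1$ cannot maximize $u^{\rm s}+b$, and are discarded. On the other arms, `Exploit` runs the algorithm of Lemma 5 with rewards

$$\tfrac12\big(y_t+b(\pi_t)-b_{\max}+1\big)\in[0,1].$$

Its expected regret with respect to $u^{\rm s}+b$ is at most $6\sqrt{dDT\ln D}$.

## 5 Lower bounds for learning from payoffs

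The results of this section hold under Bernoulli feedback, even if the sender knows the prior and their own utility. We write $C$ for a sufficiently large absolute constant.

The first result shows that the exponential factor in Theorem 1 is the right one, and that it has to multiply $\sqrt T$.

**Theorem 2.** *Let $n\ge4$, $d\ge3$, $\kappa\le1/(8nd)$, and $B\ge C(d\log(nd)+\log T)$. For every algorithm, there is an instance with a $\kappa$-ranked sender in which*

$$R_T=\Omega\Big(\frac1d\min\Big\{T,\sqrt{\frac{KT}{n+d}}\Big\}\Big).$$

We hide a valuable action at one of about $K$ beliefs, all supported on rare states. Each belief then behaves like a separate arm with a small advantage.

The second result concerns precision and the gap $\kappa$.

**Theorem 3.** *Let $n\ge4$, $d\ge3$, $\kappa\le1/(9n)$, and $B\ge C\log(ndT)$. For every algorithm, there is an instance with a $\kappa$-ranked sender in which*

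$$R_T=\Omega\big(\min\{T,\ \sqrt{BT}/\kappa\}\big).$$

Here, the valuable action lies on the boundary between two other actions. The sender has to learn $\Omega(B)$ bits of that boundary from a small jump in payoffs.

Consequently, under the hypotheses of Theorem 2, the minimax regret is $\min\{T,\sqrt{(K+B)T}\}$ up to a factor polynomial in $n$, $d$, $1/\kappa$, and $\log T$. For fixed $n$ and $d$, under the hypotheses of Theorem 3, it is $\widetilde\Theta(\min\{T,\sqrt{BT}/\kappa\})$.

The last result concerns senders who are not ranked. These are exactly the senders who are indifferent between two actions at some belief.

**Theorem 4.** *Fix any sender's utility with rational values in $(0,1)$. Suppose that there are a belief $\xi$ and distinct actions $a_1,a_2,a^\star$ with*

$$\xi\cdot u^{\rm s}(a_1)=\xi\cdot u^{\rm s}(a_2)<\xi\cdot u^{\rm s}(a^\star).$$

*Then, for every $T$ and every algorithm, there is an instance with this utility and $B=\mathcal O(\log T)$ in which $R_T=\Omega(T)$. The constants depend only on $u^{\rm s}$.*

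No bound of the form $\mathrm{poly}(B)\,T^{1-c}$ with $c>0$ is possible for such a sender, although one is available when states, signals, and actions are observed. Theorems 1 and 4 leave open the senders who are sometimes indifferent, but only between actions that are their favorites at that belief.

## 6 The sample complexity of learning from payoffs

We finally ask how many rounds are needed to output a $\gamma$-optimal scheme with probability $1-\delta$. Regret is irrelevant here, so one call to `Explore` from full revelation is enough.

**Theorem 5.** *For all $\gamma,\delta\in(0,1)$, a $\kappa$-ranked sender can output a $\gamma$-optimal scheme with probability at least $1-\delta$ within*

$$\widetilde{\mathcal O}\Big(\frac{n^5d^5(K+dB)}{\kappa^2\gamma^2}\log\frac2\delta\Big)\quad\text{rounds}.$$

**Theorem 6.** *Let $n\ge4$, $d\ge3$, $\kappa\le1/(8nd)$, $\gamma\le1/(64d)$, and $B\ge C\big(d\log(nd)+\log\frac1{\kappa\gamma}\big)$. Under Bernoulli feedback, any algorithm that outputs a $\gamma$-optimal scheme with probability $2/3$ for all $\kappa$-ranked instances needs*

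$$\Omega\Big(\frac1{\gamma^2}\Big(\frac{K}{d^2(n+d)}+\frac B{\kappa^2}\Big)\Big)\quad\text{rounds},$$

*even if it knows the prior and the sender's utility.*

With the feedback of Bacchiocchi et al. (2024a), knowing the prior improves the dependence on $\gamma$ from $1/\gamma^2$ to $1/\gamma$. Theorem 6 shows that this improvement disappears when only payoffs are observed.

# Appendix

Appendices A, B, C, and D contain the proofs for Sections 3, 4, 5, and 6, respectively.

## A Omitted proofs from Section 3

**Proof of Lemma 1.** Suppose that $a(x)=a(x')=a$. The best responses at $x+\lambda x'$ are then exactly the actions that are best responses at both $x$ and $x'$. The highest-ranked of these is $a$. Since $U_a$ is linear, $\Gamma(x,\lambda x')=0$.

Now suppose that $a(x)\ne a(x')$. Let $c_j:=a(x+\frac jnx')$ and $\Gamma_j:=\Gamma(x,\frac jnx')$. Then

$$\Gamma_j=\big(U_{c_j}(x)-U(x)\big)+\frac jn\big(U_{c_j}(x')-U(x')\big).$$

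If $c_j=a(x)$ for some $j$, the first term vanishes, and (1) gives $|\Gamma_j|\ge\kappa p(x')/n$.

Otherwise, $c_1,\dots,c_n$ take at most $n-1$ values. So $c_i=c_j=c\ne a(x)$ for some $i<j$, and

$$j\Gamma_i-i\Gamma_j=(j-i)\big(U_c(x)-U(x)\big).$$

By (1), $2n\max\{|\Gamma_i|,|\Gamma_j|\}\ge\kappa p(x)$. ∎

**Proof of Lemma 2.** We use the following consequence of the upper bound theorem (McMullen, 1970): a polytope of dimension $D$ with at most $D+n$ facets has at most $2\binom{n+\lfloor D/2\rfloor}{n}$ vertices. Interiors below are relative to the affine hull of $\mathcal X$.

Let $\mathcal H$ be the set of hyperplanes $\{x:w\cdot x=w'\cdot x\}$, where $w\neq w'$ range over the nonnegative vectors of bit-complexity at most $B$. This set is known to the sender, and $|\mathcal H|\le2^{4dB}$. No member of $\mathcal H$ contains $\mathcal X$, because $\mathcal X$ spans $\mathbb R^d$.

Removing these hyperplanes splits the interior of $\mathcal X$ into open *chambers*. On each chamber the best response is unique and constant. Let $\mathcal X(a)$ be the polytope of points in $\mathcal X$ at which $a$ is a best response.

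*The procedure.* While some chamber lies in no recorded polytope, pick a point $x^\circ$ in that chamber and set $\mathcal U:=\mathcal X$. Write $a:=a(x^\circ)$ for the purpose of the analysis. Then repeat the following pass.

1. For every vertex of $\mathcal U$, choose a chamber inside $\mathcal U$ whose closure contains that vertex. Compare a point of the chamber with $x^\circ$. If all the answers are "yes", record $\mathcal U$ and stop the passes.
2. Otherwise, take a chamber that gave "no". Choose $z$ in it so that no point of the segment $[x^\circ,z]$ lies on two members of $\mathcal H$. By bisection, find two consecutive chambers along the segment such that the first has the action of $x^\circ$ and the second does not. Cut $\mathcal U$ with the hyperplane between them, keeping the side of $x^\circ$.

The chambers in Step 1 exist because $\mathcal U$ is the union of the closures of the chambers it contains. The point $z$ exists because the excluded choices lie in finitely many hyperplanes through the origin. The output $\mathcal V$ consists of the vertices of the recorded polytopes.

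*Analysis with correct answers.* In Step 2, let $a'\neq a$ be the action of the second chamber. The crossing point satisfies $w_a\cdot x=w_{a'}\cdot x$ and lies on only one member of $\mathcal H$. The cut is therefore $w_a\cdot x\ge w_{a'}\cdot x$, and $\mathcal X(a)\subseteq\mathcal U$ is preserved.

The crossing point is interior to $\mathcal U$, since both $x^\circ$ and $z$ are. Hence the cut is new, and there are at most $n-1$ cuts for $a$. When Step 1 records $\mathcal U$, all its vertices lie in the closed set $\mathcal X(a)$, so $\mathcal U=\mathcal X(a)$. In particular, each action is treated at most once.

The polytope $\mathcal U$ has dimension $d-1$ and at most $d+n-1$ facets, so it has at most $2K$ vertices. A bisection takes at most $4dB$ questions, and there are at most $n^2$ passes. This gives the bounds $Q$ and $2nK$. With arbitrary answers, the procedure stops and returns the empty set if it is about to exceed either bound.

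*The decomposition.* The recorded polytopes are closed and contain all chambers, so they cover $\mathcal X$. Let $x$ lie in a recorded $\mathcal X(a)$. Write $x=\sum_v\alpha_vv$ as a convex combination of its vertices with positive weights, and let $c:=a(x)$.

We have $w_c\cdot x=w_a\cdot x$, while $w_c\cdot v\le w_a\cdot v$ for each $v$. Thus all these inequalities are equalities, and $c$ is a best response at each $v$. By tie-breaking,

$$U(x)=\sum_v\alpha_vU_c(v)\le\sum_v\alpha_vU(v).$$

The same inequality holds for $G$, since $U-G$ is linear. ∎

## B Omitted proofs from Section 4

Lemmas 3 and 4 use only $L\ge1$ and $k\le2^I$. These imply

$$k\eta\ge1,\qquad h\ge200\eta\ge200\cdot2^{-I}.$$

**Proof of Lemma 3.** The block of Line 1 has regret at most $k\,\mathrm{gap}(\pi)$, and it gives $|\widehat u-u^{\rm s}(\pi)|\le\eta$. Let $S_j$ be the sum of $\widehat u-y_t$ over the first $j$ rounds of `Measure`$(x)$. Under $\mathcal E$,

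$$|S_j+jG(x)|\le2k\eta.\tag{3}$$

This has three consequences.

- If the call lasts $j$ rounds, then $S_j\le2kh+1$, so $-jG(x)\le2kh+1+2k\eta\le3kh$. Its regret $j(\mathrm{gap}(\pi)-G(x))$ is thus at most $k(\mathrm{gap}(\pi)+3h)$.
- If the call returns a value, then $|\widehat G(x)-G(x)|\le2\eta$.
- If $p(x)\le h$, then (2) and (3) give $S_j\le kh+2k\eta\le2kh$ for all $j$, so the call does not abort.

By the second point, every estimate of $\Gamma(z,z')$ formed by `Compare` has error at most $6\eta$. If $a(x)=a(x')$, all the true values are zero by Lemma 1, and the answer is "yes".

Suppose that $a(x)\ne a(x')$ and $p(x),p(x')\in(h/2,1]$. Since $2^{-I}\le h/2$, there are $i,i'\in[I]$ for which $p(2^{-i}x)$ and $p(2^{-i'}x')$ both lie in $(h/4,h/2]$. No call aborts for this pair. By Lemma 1, some $j$ gives

$$|\Gamma(z,z')|>\frac{\kappa h}{8n}>12\eta.$$

The estimate exceeds $6\eta$ in absolute value, so the answer is "no". ∎

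**Proof of Lemma 4.** Call a slice $x$ *heavy* if $p(x)>dh\|x\|_q$. We first show that every heavy slice is a nonnegative combination $\sum_{v\in\mathcal V}\alpha_vv$ with $G(x)\le\sum_v\alpha_vG(v)$.

By homogeneity, assume $\|x\|_q=1$. Then $\mu_\theta x_\theta>h$ for some $\theta$. Let $i\ge1$ be the smallest integer with $2^{-i}q_\theta\le x_\theta$. Since $x_\theta>h\ge2^{-I}$, we have $i\le I$, and $x\in\mathcal X_{\theta,i}$.

Moreover, $2^{-i}q_\theta\ge x_\theta/2$. This follows from minimality if $i>1$, and from $x_\theta\le q_\theta$ if $i=1$. Hence every $x'\in\mathcal X_{\theta,i}$ satisfies

$$p(x')\ge\mu_\theta2^{-i}q_\theta>h/2.$$

By Lemma 3, all the answers given on this simplex are correct. Its vertices $2^{-i}q_\theta e_\theta+(1-2^{-i})q_{\theta'}e_{\theta'}$, for $\theta'\in\Theta$, are linearly independent. So Lemma 2 provides the combination.

Now take an optimal scheme. Replace each heavy slice by its combination, and drop the other slices. This gives a plan $\pi'$ on $\mathcal V$ whose reserve is the sum of the dropped slices. Each dropped slice has $G(x)\le p(x)\le dh\|x\|_q$. Since $\|\cdot\|_q$ is additive on nonnegative vectors, (2) yields

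$$\mathrm{OPT}\le u^{\rm s}(\pi')+dh\|r(\pi')\|_q.\qquad∎$$

**Proof of Lemma 5.** We include the standard argument to cover our noise model. Assume $J\ge2$ and, after passing to a subspace, that the features $z_1,\dots,z_J$ span $\mathbb R^D$. By Kiefer and Wolfowitz (1960), there is a distribution $\nu$ on the arms with $z_j^\top(\sum_i\nu_iz_iz_i^\top)^{-1}z_j\le D$ for all $j$.

Let $\lambda:=\sqrt{\ln J/(2DT)}$. If $\lambda D>1$, the claimed bound exceeds $T$. Otherwise, draw the arm $j_t$ from $P_t:=(1-\lambda D)\omega_t+\lambda D\nu$ and, on observing the reward $g_t$, use

$$\widehat g_t(j):=z_j^\top\Big(\sum_iP_t(i)z_iz_i^\top\Big)^{-1}z_{j_t}\,g_t,\qquad \omega_t(j)\propto\exp\Big(\lambda\sum_{t'<t}\widehat g_{t'}(j)\Big).$$

These estimates are conditionally unbiased. They satisfy $|\lambda\widehat g_t(j)|\le1$ and $\mathbb E\sum_jP_t(j)\widehat g_t(j)^2\le D$.

For an optimal arm $j^\star$, the exponential-weights inequality gives

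$$\sum_t\big(\widehat g_t(j^\star)-\omega_t\cdot\widehat g_t\big)\le\frac{\ln J}\lambda+\lambda\sum_t\sum_j\omega_t(j)\widehat g_t(j)^2.$$

Multiply by $1-\lambda D$, take expectations, and add $\lambda DT$ for the draws from $\nu$. The regret is at most

$$\frac{\ln J}{\lambda}+2\lambda DT\le3\sqrt{DT\ln J}.$$

Gaps are nonnegative, so stopping early cannot increase their sum. ∎

**Proof of Theorem 1.** Let

$$\Lambda:=\frac{100\,n}{\kappa}\sqrt{LNT}.$$

If $T\le N$, then $R_T\le T\le\Lambda$. Assume $N<T$, so that $N\le\Lambda$.

By the maximal Azuma–Hoeffding inequality, each block violates Definition 3 with conditional probability at most $2e^{-2k\eta^2}=2e^{-2L}$. There are at most $T$ blocks, so $\mathcal E$ fails with probability at most $1/T$. This contributes at most $1$ to the regret.

In every epoch, $N\le\rho_\theta\le\tau\le T$. Thus $q=\rho/\tau$ is positive, and $k\le2^I$. Every completed epoch doubles a coordinate of $\rho$, so there are at most $E$ epochs. Since $\tau/N\le k\le2\tau/N$,

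$$h\tau\le\Lambda,\qquad Mk\le 2\tau/E.\tag{4}$$

Let $X$ be the sum of $\mathrm{gap}(\pi_t)$ over all exploitation rounds.

*Exploration.* The quantity $\tau\,\mathrm{gap}(\bar\pi)$ is the regret of the exploitation rounds preceding the epoch, so it is at most $X$. Under $\mathcal E$, Lemma 3 and (4) bound the regret of one call to `Explore` by

$$Mk\big(\mathrm{gap}(\bar\pi)+3h\big)\le\frac{2X+6\Lambda}{E}.$$

The total regret under $\mathcal E$ is therefore at most $3X+6\Lambda$.

*Bonuses.* Let $\rho'$ be the total reserve at the end of an epoch. The stopping rule gives $\rho'_\theta\le2\rho_\theta+1\le3\rho_\theta$. Since $s-1\le2\ln s$ on $[1,3]$, the bonuses of the plans played by `Exploit` in this epoch sum to

$$dh\tau\sum_\theta\Big(\frac{\rho'_\theta}{\rho_\theta}-1\Big)\le2d\Lambda\sum_\theta\ln\frac{\rho'_\theta}{\rho_\theta}.$$

Over all epochs, this telescopes to at most $2d^2\Lambda\ln T$.

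*Exploitation.* Let $W\ge0$ be the total regret of the calls to `Exploit`, each measured against its own objective $u^{\rm s}+b$. In every call, $dD\le dM\le N<T$. Conditionally on the past, the call thus has expected regret at most $6\sqrt{NT\ln T}\le\Lambda$. This does not require $\mathcal E$, and it gives $\mathbb E[W]\le E\Lambda$.

Under $\mathcal E$, Lemma 4 bounds $\mathrm{gap}(\pi_t)$ by the gap of $\pi_t$ for $u^{\rm s}+b$, plus $b(\pi_t)$. Hence

$$X\le N+W+2d^2\Lambda\ln T.$$

Combining these estimates,

$$R_T\le1+6\Lambda+3\big(N+E\Lambda+2d^2\Lambda\ln T\big)=\mathcal O(d^2\Lambda\log T).$$

The theorem follows from $N=\mathcal O\big(n^3d^2(K+dB)\log^4T\big)$. ∎

## C Omitted proofs from Section 5

All the lower bounds rest on one lemma. Its case $\sigma=0$ is the averaging argument of Auer et al. (2002). In our applications, $m_j(\phi)$ is the probability that $\phi$ induces a belief at which the hidden action of instance $j$ is a best response.

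**Lemma 6.** *Consider $J$ instances with the same prior and sender's utility. Let $f_j(\phi)$ be the utility of $\phi$ in instance $j$, and let $f_0$ be another function of $\phi$. Suppose that all these functions take values in $[\beta,1-\beta]$ for some $\beta>0$. Suppose also that there are functions $m_j\ge0$ and numbers $\sigma\ge0$ and $\bar m,\Delta>0$ such that, for all $\phi$ and $j$,*

$$\sum_{i=1}^Jm_i(\phi)\le\bar m,\qquad|f_j(\phi)-f_0(\phi)|\le\sigma+m_j(\phi),\qquad\max f_j\ge\sup f_0+\sigma+2\Delta.$$

*Set $\varrho:=1/J$ if $\sigma=0$, and $\varrho:=J^{-1/2}\exp(T\sigma^2/\beta)$ otherwise. If the instance is drawn uniformly, then any scheme computed from at most $T$ rounds of Bernoulli feedback is $\Delta$-optimal with probability at most*

$$\frac{\varrho\,\bar m}{\Delta}+\bar m\sqrt{\frac{T\varrho}{\beta}}.\tag{5}$$

*In particular, if (5) is at most $1/2$, then $R_T\ge\Delta T/2$ in some instance.*

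**Proof.** Let $f'_j(\phi)$ be the projection of $f_j(\phi)$ onto $[f_0(\phi)-\sigma,f_0(\phi)+\sigma]$. Then $f_j'$ takes values in $[\beta,1-\beta]$, and $|f_j-f'_j|\le m_j$.

Let $\mathbb P$, $\mathbb P'$, and $\mathbb P_0$ be the joint laws of the uniform index $j$ and the interaction when the feedback has mean $f_j$, $f'_j$, and $f_0$, respectively. For Bernoulli laws with means $s,s'\in[\beta,1-\beta]$, both the KL and the $\chi^2$ divergences are at most $2(s-s')^2/\beta$.

Let $\phi$ be any scheme computed from at most $T$ rounds. We claim that

$$\mathbb E'[m_j(\phi)]\le\varrho\,\bar m.\tag{6}$$

Under $\mathbb P_0$, the index $j$ is independent of $\phi$. So $\mathbb E_0[m_j(\phi)]\le\bar m/J$ and $\mathbb E_0[m_j(\phi)^2]\le\bar m^2/J$. If $\sigma=0$, then $\mathbb P'=\mathbb P_0$, and (6) follows. Otherwise, conditioning one round at a time gives

$$\mathbb E_0\big[(d\mathbb P'/d\mathbb P_0)^2\big]\le(1+2\sigma^2/\beta)^T,$$

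and (6) follows from the Cauchy–Schwarz inequality.

By the chain rule and (6),

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\frac2\beta\sum_{t=1}^T\mathbb E'\big[m_j(\phi_t)^2\big]\le\frac{2T\varrho\,\bar m^2}\beta.$$

A $\Delta$-optimal scheme must have $m_j(\phi)\ge\Delta$. By (6) and Markov's inequality, this event has probability at most $\varrho\bar m/\Delta$ under $\mathbb P'$. Pinsker's inequality now gives (5). The regret bound follows by applying (5) to each $\phi_t$. ∎

In the next two proofs, we describe the receiver by vectors $\widetilde w_a\in[-2,W]^d$, with best responses maximizing $\widetilde w_a\cdot x$. This behavior is realized by the utilities

$$u_\theta(a):=\frac{\min_{\theta'}\mu_{\theta'}}{\mu_\theta}\cdot\frac{\widetilde w_{a,\theta}+2}{W+2}\in[0,1].\tag{7}$$

**Proof of Theorem 2.** If $K<128d(n+d)$, the claimed bound is $\mathcal O(\sqrt T)$ and follows from Theorem 3, which is proved independently below. So assume $K\ge128d(n+d)$.

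The construction is an explicit form of the dual of a cyclic polytope (Gale, 1963). Such duals were used as best-response polytopes by von Stengel (1999).

*Ordinary actions.* Let $s:=d-1$, and let $\epsilon\le1$ be a power of two. Each state $i\in[s]$ has prior $\epsilon/d$, and state $d$ has the remaining mass. The ordinary actions $a\in[n-1]$ have

$$\widetilde w_{a,i}:=\frac{(-1)^{s-i+1}}{s+a-i}\quad(i\in[s]),\qquad\widetilde w_{a,d}:=\begin{cases}1&a=n-1,\\0&\text{otherwise.}\end{cases}$$

Let $\Pi(t):=\prod_{i\in[s]}(t-i)$. To a polynomial $P$ of degree at most $s$, associate its coefficient $c$ of $t^s$ and the vector $x$ with $x_i:=P(i)/|\Pi'(i)|$ for $i\in[s]$ and $x_d:=0$. This is a linear bijection onto the pairs $(x,c)$ with $x_d=0$. Since $\Pi'(i)$ has sign $(-1)^{s-i}$, partial fractions give

$$c-\widetilde w_a\cdot x=\frac{P(s+a)}{\Pi(s+a)},\qquad\text{where }\Pi(s+a)>0.\tag{8}$$

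*Candidate beliefs.* Let $\ell:=\lfloor s/2\rfloor$. Consider the $s$-element sets $Z\subseteq[s+n-1]$ formed by $\ell$ disjoint pairs of consecutive integers, together with the additional element $1$ if $s$ is odd. There are $\binom{n-1+\ell}{\ell}$ such sets. Discard $Z=[s]$, and let $J$ be the number that remain. Then

$$K\le\binom{n+\ell+1}{\ell+1}\le(n+d)(J+1),\qquad\text{so}\qquad J\ge\frac K{2(n+d)}\ge64d.$$

The polynomial $P_Z(t):=\prod_{z\in Z}(t-z)$ is nonnegative on $[s+n-1]$. Its vector $v_Z$ is therefore nonnegative, and it is nonzero because $Z\ne[s]$. By (8), the best ordinary actions at $v_Z$ form the nonempty set $A_Z:=\{a\in[n-1]:s+a\in Z\}$. The set $Z$ is determined by $A_Z$ and the zeros of $v_Z$, so the vectors $v_Z$ span distinct rays.

*The hidden action.* Instance $Z$ has one more action $a^\star$, with

$$\widetilde w_{a^\star}:=\frac1{|A_Z|}\sum_{a\in A_Z}\widetilde w_a-\sum_{i\in Z\cap[s]}e_i-2e_d.$$

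It is a best response at $x$ exactly when $x$ vanishes on $(Z\cap[s])\cup\{d\}$ and every action in $A_Z$ attains $c:=\max_{a\in[n-1]}\widetilde w_a\cdot x$. In that case the polynomial of $(x,c)$ vanishes on $Z$, so it is a multiple of $P_Z$. Hence $a^\star$ is a best response precisely on the ray of $v_Z$.

All the vectors $\widetilde w_a$ are distinct. The bit-complexity resulting from (7) is $\mathcal O(d\log(nd)+\log(1/\epsilon))$.

*Payoffs.* In every state, the sender gets $3/4$ from $a^\star$ and $\frac12-\frac{n-1-a}{8nd}$ from the ordinary action $a$. This sender is $\kappa$-ranked.

Let $f_0\le1/2$ be the sender's utility in the game without $a^\star$. Let $m_Z(\phi)$ be the total probability of the slices of $\phi$ on the ray of $v_Z$. Then $\sum_Zm_Z\le\epsilon$ and $|f_Z-f_0|\le m_Z$.

Consider the plan with the single slice $v_Z/\|v_Z\|_\infty$. It induces $a^\star$ with probability at least $\epsilon/d$, and it earns $1/2$ in state $d$. Its utility is at least

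$$\frac12+\frac\epsilon{4d}-\frac\epsilon{8d}.$$

So Lemma 6 applies with $\sigma=0$, $\beta=1/4$, $\bar m=\epsilon$, and $\Delta=\epsilon/(16d)$. The quantity (5) equals $16d/J+2\epsilon\sqrt{T/J}$. It is at most $1/2$ whenever

$$T\epsilon^2\le J/64.\tag{9}$$

Choose the largest power of two $\epsilon\le1$ that satisfies (9). Then $\log(1/\epsilon)=\mathcal O(\log T)$, so the instances have bit-complexity at most $B$. In one of them,

$$R_T\ge\frac{\epsilon T}{32d}=\Omega\Big(\frac1d\min\{T,\sqrt{JT}\}\Big).\qquad∎$$

**Proof of Theorem 3.** Let $\epsilon\le1/4$ be a power of two. States $1$ and $2$ have prior $\epsilon$ each, and the other states share the remaining mass equally. Write $e_H:=\sum_{\theta\ge3}e_\theta$.

Set $J:=2^{\lfloor B/2\rfloor}$ and $\lambda_j:=1+j/J$ for $j\in[J]$. Instance $j$ has actions $a_0,\dots,a_{n-2},a^\star$, with

$$\widetilde w_{a_0}:=\frac2\epsilon e_H,\qquad\widetilde w_{a_1}:=e_1,\qquad\widetilde w_{a_2}:=\lambda_je_2,\qquad\widetilde w_{a^\star}:=\frac{e_1+\lambda_je_2}2-e_H.$$

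For $i\ge3$, we set $\widetilde w_{a_i}:=-\frac in\mathbf 1$, so these actions are never played. The bit-complexity resulting from (7) is at most $B/2+\mathcal O(\log(nd/\epsilon))$. In every state, the sender gets $3/4$ from $a^\star$ and $1/2-i\kappa$ from $a_i$.

The action $a^\star$ is a best response exactly on the ray of $\lambda_je_1+e_2$. Let $m_j(\phi)$ be the total probability of the slices on this ray. Then $\sum_jm_j\le2\epsilon$.

A slice with $e_H\cdot x>\epsilon(x_1+x_2)$ induces $a_0$. Any other slice has $p(x)\le2\epsilon(x_1+x_2)$, so such slices have total probability at most $4\epsilon$ in any scheme. With $f_0:=1/2$, it follows that

$$|f_j-f_0|\le8\kappa\epsilon+m_j.$$

Since $\kappa\le1/36$, the plan with the single slice $e_1+e_2/\lambda_j$ has utility at least

$$\frac12+\frac{3\epsilon}8-\kappa\epsilon\ \ge\ \frac12+8\kappa\epsilon+\frac\epsilon8.$$

So Lemma 6 applies with $\sigma=8\kappa\epsilon$, $\beta=1/4$, $\bar m=2\epsilon$, and $\Delta=\epsilon/16$. Suppose that

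$$T\epsilon^2\le\min\Big\{\frac{\ln J}{1024\kappa^2},\ \frac{J^{1/4}}{256}\Big\}.\tag{10}$$

Then $\varrho\le J^{-1/4}$, and (5) is at most $32J^{-1/4}+1/4\le1/2$.

Choose the largest power of two $\epsilon\le1/4$ that satisfies (10). The assumption on $B$ gives $J^{1/4}\ge256T$, so only the first term of the minimum matters. It also ensures that the bit-complexity is at most $B$, since $\log(1/\epsilon)=\mathcal O(\log T)$. In some instance,

$$R_T\ge\frac{\epsilon T}{32}=\Omega\big(\min\{T,\sqrt{BT}/\kappa\}\big).\qquad∎$$

**Proof of Theorem 4.** Let $g:=u^{\rm s}(a_1)-u^{\rm s}(a_2)$. Since $g$ is rational, we may take $\xi$ rational. Let

$$s:=\xi\cdot\big(u^{\rm s}(a^\star)-u^{\rm s}(a_1)\big)>0,\qquad\zeta:=s/8,\qquad\mu:=(1-\zeta)\xi+\zeta\mathbf 1/d.$$

If $g\ne0$, set $\bar g:=g$. Otherwise, let $\bar g\in[-1,1]^d$ be any nonzero rational vector orthogonal to $\xi$. In both cases $\bar g$ is not constant. Fix $\theta$ with $\bar g_\theta\ne0$ and an integer $J\ge d/\zeta$. For $j\in[J]$, define

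$$\xi_j:=\xi+\frac j{J^2}(e_\theta-\xi),\qquad\lambda_j:=\xi_j\cdot\bar g=\frac{j\,\bar g_\theta}{J^2}.$$

The numbers $\lambda_j$ are distinct, and $|\lambda_j|\le1/J$.

In instance $j$, up to a common affine rescaling into $[0,1]$, the receiver's utilities are

$$u(a_1)=\lambda_j\mathbf 1-\bar g,\qquad u(a_2)=\bar g-\lambda_j\mathbf 1,\qquad u(a^\star)=0.$$

The other actions have distinct negative constant utilities. At a posterior $\nu$, the receiver plays $a_1$ if $\nu\cdot\bar g<\lambda_j$, and $a_2$ if $\nu\cdot\bar g>\lambda_j$. If equality holds, $a^\star$ is also a best response. Let $m_j(\phi)$ be the probability of equality, so that $\sum_jm_j\le1$.

Define

$$f_0(\phi):=\sum_{x\in\phi}\min\{U_{a_1}(x),U_{a_2}(x)\}.$$

When $\nu\cdot\bar g\ne\lambda_j$, the sender's payoff at $\nu$ is within $|\lambda_j|$ of the smaller of the payoffs of $a_1$ and $a_2$. Hence $|f_j-f_0|\le1/J+m_j$. Also,

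$$\sup f_0\le\mu\cdot u^{\rm s}(a_1)\le\xi\cdot u^{\rm s}(a_1)+\zeta.$$

Since $(1-\zeta)\xi_j\le\mu$ coordinatewise, the posterior $\xi_j$ can be induced with probability $1-\zeta$. Therefore

$$\max f_j\ge\xi\cdot u^{\rm s}(a^\star)-\zeta-\frac1J\ge\sup f_0+\frac1J+\frac s2.$$

So Lemma 6 applies with $\sigma=1/J$, $\bar m=1$, $\Delta=s/4$, and some $\beta>0$ that depends only on $u^{\rm s}$.

Take $J=C'T^2$, where $C'$ is a large integer depending on $u^{\rm s}$. Then $\varrho\le e/(\sqrt{C'}\,T)$, and (5) is at most $1/2$. Thus $R_T\ge sT/8$ in some instance, and the bit-complexity is $\mathcal O(\log J)=\mathcal O(\log T)$. ∎

## D Omitted proofs from Section 6

**Proof of Theorem 5.** For an integer $I\ge1$, set

$$M:=1+3ndI^3Q,\qquad L:=\ln\frac{4M}\delta,\qquad k:=\Big\lceil L\Big(\frac{200\,nd^2}{\kappa\gamma}\Big)^2\Big\rceil.$$

Choose the smallest $I$ with $2^I\ge k$. It is at most logarithmic in the parameters, because $k$ grows only as $\log I$. With this choice, $h\le\gamma/(2d^2)$.

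Run `Explore`$(\varnothing,k)$, for which $q=\mathbf 1$. Then measure each $v\in\mathcal V$ once more, without aborting. Output the plan on $\mathcal V$ that maximizes $\sum_v\alpha_v\widehat G(v)$.

There are at most $2M$ blocks, so $\mathcal E$ fails with probability at most $4Me^{-2L}\le\delta$. The number of rounds is at most $2Mk$, which is the claimed bound.

Assume $\mathcal E$. Every bonus is at most $d^2h$, so by Lemma 4 some plan on $\mathcal V$ is $d^2h$-optimal. Each $v$ has $\|v\|_1=1$, so every plan on $\mathcal V$ has $\sum_v\alpha_v\le d$. Its total gain is thus estimated within $2d\eta$. The gap of the output is at most

$$d^2h+4d\eta\le2d^2h\le\gamma.\qquad∎$$

**Proof of Theorem 6.** In the construction for Theorem 3, let $\epsilon$ be the smallest power of two that is at least $16\gamma$. Then $\epsilon\le1/4$ and $\Delta\ge\gamma$. By Lemma 6, the average success probability is at most $1/2$ whenever (10) holds. The assumption on $B$ makes the instances admissible and gives $J^{1/4}\ge\ln J/\kappa^2$. So $\Omega(B/(\kappa\gamma)^2)$ rounds are necessary.

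If $K<128d(n+d)$, this already proves the theorem. Otherwise, use the construction for Theorem 2 with the smallest power of two $\epsilon\ge16d\gamma$. Again the instances are admissible and $\Delta\ge\gamma$. The average success probability is at most $1/2$ whenever (9) holds. So

$$\Omega\Big(\frac{J}{\epsilon^2}\Big)=\Omega\Big(\frac{K}{d^2(n+d)\gamma^2}\Big)$$

rounds are necessary. The larger of the two bounds is at least half their sum. ∎
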